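\documentclass{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\slope}{slope}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\begin{frontmatter}

\title{Tight Inapproximability below a Right Angle and a Bicriteria Approximation Scheme for the Angular Constrained Minimum Spanning Tree Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Angular Constrained Minimum Spanning Tree Problem ($\alpha$-MSTP) asks for a shortest spanning tree of $n$ points in the plane in which the edges at each point fit in a cone of angle $\alpha$. Such a tree always exists for $\alpha\ge\frac{\pi}{3}$, but constant factor approximations are known only for $\alpha\ge\frac{\pi}{2}$. We show that the right angle is a sharp threshold. For every fixed $\alpha<\frac{\pi}{2}$ and $\varepsilon>0$, approximating $\alpha$-MSTP within a factor $n^{1-\varepsilon}$ is NP-hard, although every feasible tree is within a factor $n-1$ of optimal. The hardness persists if the algorithm may use cones of angle $\alpha+n^{-\varepsilon}$. This tolerance is essentially the largest possible: for every $\alpha$ and $\delta\in(0,1)$, we compute a tree with cones of angle $\alpha+\delta$ and weight at most $1+\delta$ times the $\alpha$-MSTP optimum, in time $\exp(O(\delta^{-5}\log^5 n))$. As a by-product, we show that the existing integer programming formulations have integrality gap $\Theta(n)$ for every $\alpha<\frac{\pi}{2}$, even after all inequalities valid for the angular constraints are added.
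\end{abstract}

\end{frontmatter}

%=====================================================================
\section{Introduction}
\label{sec:intro}

An instance of the Angular Constrained Minimum Spanning Tree Problem ($\alpha$-MSTP) is a set $V$ of $n$ points in the plane, together with an angle $\alpha$. A spanning tree of $V$, drawn with straight edges, is an $\alpha$-spanning tree ($\alpha$-ST) if the edges at each point fit in a cone of angle $\alpha$ with apex at that point. One seeks an $\alpha$-ST of least Euclidean length. The cones model directional antennas, two of which can be linked when each lies in the beam of the other.

To see why acute angles are special, take $\alpha<\frac{\pi}{2}$, place $n-1$ points on a very short vertical segment, and place one more point $p$ at unit distance to its right. A point of the segment that is joined to $p$ cannot be joined to anything else. The only $\alpha$-ST is therefore the star centered at $p$. It weighs about $n-1$, while the minimum spanning tree (MST) weighs about $1$. If the segment is tilted until it makes an angle smaller than $\alpha$ with the direction of $p$, one long edge suffices. The $\Omega(n)$ ratio to the MST for acute angles is due to Aschner, Katz and Morgenstern \cite{akm}; see also the account in \cite{ashur}.

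The problem was introduced by Aschner and Katz \cite{ak}. They proved NP-hardness for $\alpha\in\{\frac{2\pi}{3},\pi\}$ and obtained approximation ratios $16$, $6$ and $2$ for $\alpha=\frac{\pi}{2}$, $\frac{2\pi}{3}$ and $\pi$. The ratio for $\frac{2\pi}{3}$ was lowered to $\frac{16}{3}$ by Biniaz et al.\ \cite{bblm} and to $4$ by Ashur and Katz \cite{ashur}. The ratio for $\frac{\pi}{2}$ was lowered to $10$ by Biniaz, Daliri and Moradpour \cite{bdm}. All these analyses compare with the MST. The example above excludes that comparison for acute angles, but leaves open whether a better lower bound could take its place. We know of neither a sublinear approximation ratio nor an inapproximability result for $\alpha$-MSTP in that range.

Better lower bounds were pursued by Cunha and Lucena \cite{cl} and by Cunha \cite{cunha}, who developed integer programming formulations and Branch-and-cut algorithms. Cunha observed that conflicts between edges give the problem a Stable Set structure, and used it to strengthen the Linear Programming Relaxation (LPR) bounds. The acute angles remained the hardest in his experiments: his best algorithm solved $16$ and $17$ of $39$ instances for $\alpha=\frac{\pi}{3}$ and $\frac{2\pi}{5}$, against all $39$ for $\frac{4\pi}{5}$. He proposed deriving further valid inequalities from the conflict structure.

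\subsection{Our contribution}

We determine the approximability of $\alpha$-MSTP for acute angles. For every fixed $\alpha<\frac{\pi}{2}$, no polynomial time algorithm attains ratio $n^{1-\varepsilon}$ unless P $=$ NP, even with cones widened by $n^{-\varepsilon}$ (Theorem \ref{th:hard}). Thus the best ratio is essentially linear throughout $[\frac{\pi}{3},\frac{\pi}{2})$, and drops to at most $10$ at $\frac{\pi}{2}$.

The reduction represents a clause by a segment of points, as in the example. The difficulty is that such a segment is cheap to connect as soon as a usable point lies in a wide double cone around it, however far away that point is. This rules out the usual layout of gadgets on a square grid. We instead wind the formula around four short tracks at the corners of a very flat parallelogram. The double cone of each clause then grazes the next track at exactly the intended variables.

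Our second result shows how much angular tolerance removes the hardness. For every $\alpha$, widening the cones by $\delta$ allows ratio $1+\delta$ in time $\exp(O(\delta^{-5}\log^5n))$ (Theorem \ref{th:scheme}). The analysis makes no use of the MST. Finally, we show unconditionally that inequalities derived from the conflict structure cannot reduce the integrality gap below $\Omega(n)$ (Theorem \ref{th:gap}).

Section \ref{sec:notation} fixes notation and Section \ref{sec:literature} states the earlier results we need. The three theorems are proved in Sections \ref{sec:hard}, \ref{sec:scheme} and \ref{sec:lpr}. Section \ref{sec:conclusions} lists open questions, and the Appendix proves a lemma used in Section \ref{sec:scheme}.

%=====================================================================
\section{Notation}
\label{sec:notation}

Input points are distinct and have rational coordinates. The length of an edge $e$ is $w_e$, the total length of a graph $F$ is $w(F)$, and the least weight of an $\alpha$-ST is $w^*_\alpha$. For $S\subseteq V$, the subgraph of $F$ induced by $S$ is $F[S]$. A set of edges is \emph{$\alpha$-admissible} if, at every point, its incident edges fit in a closed cone of angle $\alpha$.

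For points $p,p'$ with different abscissas, $\slope(p,p')$ is the slope of the line through them. The \emph{inclination} of that line is $\varphi(p,p')=\arctan\slope(p,p')$. Both quantities are symmetric in $p$ and $p'$. The two \emph{sides} of a point are the open half-planes to its left and to its right.

We write $\mathcal F_{\mathcal T}$ for the spanning tree polytope of the complete graph on $V$, and $\mathcal I$ for the set of incidence vectors of $\alpha$-admissible edge sets. The LPR bound of a formulation $\mathcal F$ is $w(\mathcal F)$.

%=====================================================================
\section{Results coming from the literature}
\label{sec:literature}

\subsection{Feasible trees and formulations}

For $\alpha\ge\frac{\pi}{3}$, an $\alpha$-ST exists and can be constructed in polynomial time \cite{carmi,agp,aich}. If $V$ has diameter $\Delta$, every spanning tree weighs between $\Delta$ and $(n-1)\Delta$. Hence any $\alpha$-ST is an $(n-1)$-approximation, and any relaxation contained in $\mathcal F_{\mathcal T}$ has integrality gap at most $n-1$ on feasible instances.

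The formulations $\mathcal F_x^{++}$ and $\mathcal F_{xy}^*$ of \cite{cunha} are at least as strong as their predecessors in \cite{cl}. The first adds to $\mathcal F_{\mathcal T}$ lifted angular constraints and odd cycle inequalities, all valid for $\mathcal I$. The second adds variables that select one cone per point, with linear constraints that allow only the edges in the selected cones. Every vector of $\mathcal I$ extends to a solution of those constraints. Consequently,
\begin{equation}
\label{eq:closure}
\mathcal F_x^{\infty}:=\mathcal F_{\mathcal T}\cap\conv(\mathcal I)
\quad\hbox{satisfies}\quad
w(\mathcal F_x^{\infty})\ge\max\{w(\mathcal F_x^{++}),w(\mathcal F_{xy}^*)\}.
\end{equation}

\subsection{Planar monotone satisfiability}
\label{sec:pm}

Consider a formula in conjunctive normal form whose clauses have at most three literals, either all positive or all negative. In a \emph{monotone rectilinear representation}, the variables are disjoint axis-parallel rectangles along a horizontal line. The clauses are disjoint horizontal segments, the positive ones below the variables and the negative ones above. Each clause is joined to each of its variables by a vertical \emph{leg} that meets nothing else. De Berg and Khosravi \cite{dbk} proved that satisfiability is NP-complete for formulas given with such a representation.

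%=====================================================================
\section{Inapproximability for $\alpha<\frac{\pi}{2}$}
\label{sec:hard}

The reduction has three steps. We arrange the formula on four ordered tracks, draw it so that each clause recognizes its variables by slope, and convert the drawing into an $\alpha$-MSTP instance. Clauses are always nonempty.

\subsection{Cyclic formulas}

Consider a bipartite graph with a linear order on each of its two classes. Call it an \emph{ordered star forest} if its components are stars, possibly single vertices, and can be listed so that, in each class, vertices of earlier components precede vertices of later ones.

A formula is \emph{cyclic} if its variables are partitioned into ordered sets $X_0,\dots,X_3$ and its clauses into ordered sets $C_0,\dots,C_3$, indexed modulo $4$, with the following properties.
\begin{itemize}
\item A clause $c\in C_i$ has its negated variables in a set $X^-(c)\subseteq X_i$ and its unnegated variables in a set $X^+(c)\subseteq X_{i+1}$. That is, $c=\bigvee_{v\in X^-(c)}\neg v\ \vee\ \bigvee_{v\in X^+(c)}v$.
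\item For each $i$, the \emph{negative graph} on $C_i\cup X_i$, which joins $c$ to $X^-(c)$, is an ordered star forest. So is the \emph{positive graph} on $C_i\cup X_{i+1}$, which joins $c$ to $X^+(c)$.
\end{itemize}
The partitions and the lists of components are part of the input. The next proof wraps the levels of a planar drawing around a few tracks, a device borrowed from graph drawing \cite{flw}.

\begin{proposition}
\label{pr:cyclic}
Satisfiability of cyclic formulas is NP-hard.
\end{proposition}

\begin{proof}
Take a representation as in Section \ref{sec:pm}. After a monotone change of the vertical coordinate, the rectangles extend from height $0$ to height $1$ and the clauses lie at integer heights of polynomial size. Cut the legs at all integer heights. The resulting unit segments and the rectangles, together called \emph{pieces}, are the new variables.

A \emph{junction} is a clause segment, or an endpoint of a unit segment that lies on no clause segment. Each junction $c$ gives a new clause, where $X^-(c)$ consists of the pieces touching it from below and $X^+(c)$ of those touching it from above. The new formula thus contains the original clauses, written on the end pieces of their legs. Each of its other clauses says that a piece implies a piece directly above it.

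A satisfying assignment of the original formula extends to the new one by giving every piece the value of its variable. Conversely, suppose that the new formula is satisfied. Each original positive clause touches a true piece, and truth propagates up that leg to the rectangle. Each original negative clause touches a false piece, and falsity propagates down to the rectangle. The values of the rectangles therefore satisfy the original formula.

Assign level $t$ to the junctions at height $t$ and to the pieces between heights $t-1$ and $t$. Consider the contact graph between the junctions of level $t$ and the pieces of level $t$, or those of level $t+1$. In this graph a unit segment has only one neighbor, a point junction has only one neighbor, and no rectangle touches a clause segment. So its components are stars. They project onto disjoint intervals of the horizontal axis, and hence form an ordered star forest from left to right. It remains to let $X_i$ and $C_i$ collect the levels congruent to $i$ modulo $4$, ordered first by level and then from left to right.
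\end{proof}

\subsection{Slope drawings}

A \emph{slope drawing} of a formula consists of integer points with distinct abscissas, called \emph{sites}, and a sign $\sigma_c\in\{-1,1\}$ for each clause $c$. There is one site for each variable and one for each clause. Two further sites, the \emph{anchors} $p_L$ and $p_R$, are the leftmost and the rightmost. We identify variables and clauses with their sites and require:
\begin{itemize}
\item[(D1)] If $v$ is a variable of $c$, and $p\ne c$ is a site that is not a variable of $c$, then $\sigma_c\slope(c,v)>\sigma_c\slope(c,p)$.
\item[(D2)] The clauses containing the literal $v$ lie on one side of $v$, and those containing $\neg v$ lie on the other side.
\end{itemize}

\begin{proposition}
\label{pr:drawing}
A cyclic formula with $N$ variables and clauses in total has a slope drawing with coordinates of absolute value $N^{O(1)}$. It can be computed in polynomial time.
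\end{proposition}

\begin{proof}
We call $X_i\cup C_i$ \emph{track} $i$. We first give each element a position along its track, then give each variable a height, and finally place the tracks in the plane.

\smallskip
\noindent\emph{Positions.} Reverse the orders of $X_1,C_1,X_2,C_2$. Each negative graph remains an ordered star forest. Give the variables of its $k$-th star numbers $s_v\in[4k,4k+\frac18]$, and the clauses of that star numbers $s_c\in[4k+\frac38,4k+\frac12]$. Choose them as multiples of $\frac1{8N}$, strictly increasing in the current orders. For $c\in C_i$ and $v\in X_i$ we then have
\begin{equation}
\label{eq:local}
s_c-s_v\in[\tfrac14,\tfrac12]\ \hbox{ if } v\in X^-(c),
\qquad |s_c-s_v|\ge3\ \hbox{ otherwise.}
\end{equation}
For $c\in C_i$, define $\lambda_c=-s_c/2$ if $i$ is even and $\lambda_c=s_c-1$ if $i$ is odd. In the original orders, $\lambda_c$ on $C_i$ and $s_v$ on $X_{i+1}$ are both decreasing for $i=0,1$ and both increasing for $i=2,3$. We may therefore list the stars of each positive graph so that both $\lambda_c$ and $s_v$ increase along the list.

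\smallskip
\noindent\emph{Heights.} Traverse $X_{i+1}$ by increasing $s_v$, and give its first variable height $0$. For consecutive variables $v,v'$, set $h_{v'}=h_v+m(s_{v'}-s_v)$, with $m$ chosen as follows. If $v$ and $v'$ belong to the same star of the positive graph, its center is a clause $c$, and $m=\lambda_c$. Otherwise, take $m$ larger than $\lambda_c$ for all clauses in the stars up to and including that of $v$, and smaller than $\lambda_c$ for all clauses in later stars. We can take every $m$ to be a multiple of $\frac1{32N}$ of size $O(N)$. Then $h_v=O(N^2)$.

For $c\in C_i$, define $f_c(v)=h_v-\lambda_cs_v$ on $X_{i+1}$, and suppose that $X^+(c)\neq\emptyset$. An increment of $f_c$ has the sign of $m-\lambda_c$. So $f_c$ strictly decreases until it reaches $X^+(c)$, is constant on $X^+(c)$, and strictly increases afterwards. Its values are multiples of $\frac1{256N^2}$, whence
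\begin{equation}
\label{eq:far}
f_c(v')\ge f_c(v)+\frac1{256N^2}
\qquad\hbox{for } v\in X^+(c),\ v'\in X_{i+1}\setminus X^+(c).
\end{equation}

\begin{table}[!h]
\caption{Data for the four tracks.}
\label{tab:tracks}
\begin{center}
\begin{tabular}{ccccc}
\hline
$i$ & $O_i$ & $\mathbf a_i$ & $\mathbf b_i$ & $\sigma_c$ for $c\in C_i$\\
\hline
$0$ & $(0,0)$ & $(1,1)$ & $(-1,0)$ & $-1$\\
$1$ & $(2,0)$ & $(1,0)$ & $(0,1)$ & $+1$\\
$2$ & $(3,1)$ & $(-1,-1)$ & $(1,0)$ & $-1$\\
$3$ & $(1,1)$ & $(-1,0)$ & $(0,-1)$ & $+1$\\
\hline
\end{tabular}
\end{center}
\end{table}

\noindent\emph{Placement.} Let $\eta=1/(K_0N^5)$, where the integer $K_0$ is a sufficiently large absolute constant. Put $t_v=\eta h_v$ for variables and $t_c=1$ for clauses. With the data of Table \ref{tab:tracks}, place each element $p$ of track $i$ at
\[
O_i+\eta\,(s_p\mathbf a_i+t_p\mathbf b_i).
\]
Place the anchors at $\pm(100,50)$. Every slope from a track to an anchor lies in $(0.4,0.6)$.

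The points $O_i$ have different abscissas. Relative to $O_i$, and up to a common factor, the abscissas on an odd track are the numbers $s_p$, and those on an even track are the numbers $s_c-1$ and $s_v-\eta h_v$. Thus all abscissas are distinct.

Reflection in the point $(\frac32,\frac12)$ preserves slopes and carries the placement rule of track $i$ to that of track $i+2$. It therefore suffices to verify (D1) and (D2) on tracks $0$ and $1$. Fix a clause $c$ and write $z=s_c$. For a variable $v$ on the track of $c$, write $d=z-s_v$. The constants implicit in $O(\cdot)$ below do not depend on $K_0$.

\begin{enumerate}
\item $c\in C_0$, located at $\eta(z-1,z)$. Its variables must have the smallest slopes.

For $v\in X_0$ we have $\slope(c,v)=d/(d-1+\eta h_v)$. By \eqref{eq:local}, this is less than $-\frac14$ if $v\in X^-(c)$ and greater than $\frac14$ otherwise. The slopes to the rest of $C_0$ equal $1$, and those to tracks $2$ and $3$ are close to $\frac13$ and $1$. These slopes, like those to the anchors, exceed $\frac14$. For $p$ on track $1$,
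\[
\slope(c,p)=\frac{\eta(t_p-z)}{2+\eta(s_p-z+1)}\in(-\tfrac14,\tfrac14).
\]
Expansion gives
\[
\slope(c,p)+\frac{\eta z}2=
\begin{cases}
\frac{\eta^2}{2}\bigl(f_c(p)+\frac{z(1-z)}2\bigr)+O(\eta^3N^3), & p\in X_1,\\[2pt]
\frac\eta2+O(\eta^2N^2), & p\in C_1.
\end{cases}
\]
Note that $\eta^3N^3=\eta^2/(K_0N^2)$. By \eqref{eq:far}, the members of $X^+(c)$ have smaller slopes than all other sites of track $1$. This proves (D1).

\item $c\in C_1$, located at $(2+\eta z,\eta)$. Its variables must have the largest slopes.

For $v\in X_1$ we have $\slope(c,v)=(1-\eta h_v)/d$. By \eqref{eq:local}, this exceeds $\frac54$ if $v\in X^-(c)$ and is less than $\frac34$ otherwise. The slopes to the rest of $C_1$ equal $0$, and those to tracks $3$ and $0$ are close to $-1$ and $0$. These slopes, like those to the anchors, are less than $\frac34$. For $p$ on track $2$,
\[
\slope(c,p)=1+\frac{\eta(z-1-t_p)}{1-\eta(s_p+z-t_p)}\in(\tfrac34,\tfrac54).
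\]
Expansion gives
\[
\slope(c,p)-1-\eta(z-1)=
\begin{cases}
-\eta^2\bigl(f_c(p)+z(1-z)\bigr)+O(\eta^3N^3), & p\in X_2,\\[2pt]
-\eta+O(\eta^2N^2), & p\in C_2.
\end{cases}
\]
By \eqref{eq:far}, the members of $X^+(c)$ have larger slopes than all other sites of track $2$. This proves (D1).
\end{enumerate}

For (D2), first let $v\in X_0$. The clauses containing the literal $v$ are on track $3$, to its right. A clause containing $\neg v$ has horizontal offset $\eta(d-1+\eta h_v)<0$ from $v$. Now let $v\in X_1$. The clauses containing the literal $v$ are on track $0$, to its left, and a clause containing $\neg v$ has offset $\eta d>0$.

Finally, multiplication by $256N^2\eta^{-2}$ makes all coordinates integers of size $N^{O(1)}$.
\end{proof}

\subsection{From slope drawings to $\alpha$-MSTP instances}
\label{sec:instance}

Fix $\alpha\in(0,\frac\pi2)$ and a positive rational $\beta\le\frac1{10}\min\{\alpha,\frac\pi2-\alpha\}$. Take a slope drawing of any formula $\Phi$, with $q$ sites in $[-B,B]^2$ for an integer $B$, and put
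\[
\gamma=\frac{\beta}{200B^3}.
\]
Flatten the drawing by multiplying all ordinates by $\frac{\beta}{2B}$. This preserves (D1) and (D2), and puts all inclinations between sites in $[-\beta,\beta]$.

Before flattening, distinct slopes differed by at least $\frac1{4B^2}$. Distinct inclinations therefore now differ by at least $\frac\beta{16B^3}>12\gamma$. For a clause $c$, let $\theta_c\in[-\beta,\beta]$ be the midpoint of the gap in inclinations provided by (D1). Then
\begin{equation}
\label{eq:threshold}
\sigma_c\bigl(\varphi(c,p)-\theta_c\bigr)\
\begin{cases}
\ge 6\gamma & \hbox{if $p$ is a variable of $c$,}\\
\le-6\gamma & \hbox{for every other site $p\ne c$.}
\end{cases}
\end{equation}

Let $M\ge3$ be an integer. Replace each clause site $c$ by a \emph{cluster} $Q_c$ of $M$ equally spaced points on a segment starting at $c$. The segment has length at most $\frac{\gamma}{10M}$ and an inclination $\psi_c$ with
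\begin{equation}
\label{eq:tilt}
|\psi_c-\theta_c-\sigma_c\alpha|\le2\gamma.
\end{equation}
The instance $V$ consists of the clusters, the variables and the anchors, so that $M\le n\le qM$.

Call an edge \emph{internal} if its ends are in the same cluster and \emph{external} otherwise. Sites are at distance at least $1$ from each other. Hence an external edge has length between $\frac12$ and $3B$, and its inclination is within $\gamma$ of the inclination between the corresponding sites. Two facts follow.
\begin{itemize}
\item[(A1)] The external edges leaving a point towards one side fit in a cone of angle $4\beta<\alpha$. Two external edges leaving it towards opposite sides form an angle of at least $\pi-4\beta>\alpha+\gamma$.
\item[(A2)] Let $e$ be an external edge with an end in $Q_c$. The acute angle between the lines of $e$ and $Q_c$ is at most $\alpha-3\gamma$ if the other end of $e$ is a variable of $c$, and at least $\alpha+3\gamma$ otherwise.
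\end{itemize}
To check (A2), let $e$ have inclination $\varphi_e$ and let $p$ be the site of its other end. By \eqref{eq:tilt}, $\sigma_c(\psi_c-\varphi_e)$ is within $3\gamma$ of $\alpha-\sigma_c(\varphi(c,p)-\theta_c)$. It thus lies in $[\alpha-3\beta,\alpha+3\beta]\subset(0,\frac\pi2)$ and equals the acute angle between the lines. Now apply \eqref{eq:threshold}. Note that an internal and an external edge leaving a point towards the same side form exactly this acute angle.

\begin{proposition}
\label{pr:instance}
The instance $V$ has the following properties.
\begin{itemize}
\item[(a)] It has an $\alpha$-ST.
\item[(b)] If $\Phi$ is satisfiable, then $w^*_\alpha\le4Bq$.
\item[(c)] From any $(\alpha+\gamma)$-ST of weight less than $M/2$, a satisfying assignment of $\Phi$ can be read in polynomial time.
\end{itemize}
\end{proposition}

\begin{proof}
(a) By (A1), the star centered at $p_L$ is an $\alpha$-ST.

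(b) Fix a satisfying assignment. By (D2), the clauses satisfied by a variable $v$ all lie on one side of $v$. Join $v$ to the anchor on that side, or to either anchor if there is no such clause. Join the anchors to each other. For each clause $c$, choose a variable $v$ that satisfies it. Let $u$ be the leftmost point of $Q_c$ if $v$ is to the right of $c$, and the rightmost point otherwise. Join $u$ to $v$ and to all other points of $Q_c$.

The result is a spanning tree. The angular constraint holds at variables and anchors by (A1), and at each $u$ by (A2). All remaining points are leaves. There are $q-1$ external edges, and the internal edges of each cluster weigh less than $1$ in total. So the weight is at most $3Bq+q\le4Bq$.

(c) Let $T$ be such a tree. The edges at a variable $v$ are external, so by (A1) they all go to one side. Using (D2), give $v$ a value that satisfies all its clauses on that side.

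Consider a clause $c$. Since $w(T)<M/2$, some point of $Q_c$ has no external edge. Follow the path in $T$ from that point to $p_L$. Its first external edge $e$ is preceded by an internal edge of $Q_c$. The angle between these two edges is at most $\alpha+\gamma$, and so is the acute angle between their lines. By (A2), $e$ ends at a variable $v$ of $c$. The edges of $v$ then go to the side containing $c$, so $v$ satisfies $c$.
\end{proof}

Neither $\gamma$ nor the bound in (b) depends on $M$. This gives our main result.

\begin{theorem}
\label{th:hard}
Fix $\alpha\in(0,\frac\pi2)$ and $\varepsilon\in(0,1)$. Unless {\rm P $=$ NP}, no polynomial time algorithm, given $n$ points that have an $\alpha$-ST, always returns an $(\alpha+n^{-\varepsilon})$-ST of weight at most $n^{1-\varepsilon}w^*_\alpha$. In particular, approximating $\alpha$-MSTP within $n^{1-\varepsilon}$ is NP-hard.
\end{theorem}

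\begin{proof}
Given a cyclic formula $\Phi$, construct a drawing by Proposition \ref{pr:drawing}. Then construct $V$, with a polynomially bounded $M$ such that $M^\varepsilon>\max\{1/\gamma,\,8Bq^2\}$. We have $n^{-\varepsilon}<\gamma$ and
\begin{equation}
\label{eq:gap}
n^{1-\varepsilon}\cdot4Bq\le4Bq^2M^{1-\varepsilon}<M/2.
\end{equation}
If $\Phi$ is satisfiable, Proposition \ref{pr:instance}(b) shows that the supposed algorithm returns an $(\alpha+\gamma)$-ST of weight less than $M/2$. Part (c) extracts a satisfying assignment. Testing the extracted assignment thus decides satisfiability, and Proposition \ref{pr:cyclic} gives P $=$ NP.

It remains to consider precision. Given $\alpha$ to within $\gamma$, rational clusters satisfying \eqref{eq:tilt} can be computed in polynomial time. For angles such as $\frac\pi3$ and $\frac{2\pi}5$, that approximation is readily computed. For an arbitrary real $\alpha$, try every multiple of $\gamma$ in $[9\beta,\frac\pi2-9\beta]$ in its place, and accept if some run yields a satisfying assignment. There are polynomially many runs, and one of them uses a correct approximation.
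\end{proof}

%=====================================================================
\section{An approximation scheme with slightly wider cones}
\label{sec:scheme}

In this section $\alpha$ is arbitrary, $\delta\in(0,1)$, and $V$ is assumed to have an $\alpha$-ST. We show that some near-optimal $(\alpha+\delta)$-ST has small recursive separators, and then search over these separators. This outline is that of Arora \cite{arora}, and of Arora and Chang \cite{ac} for degree constrained trees. The new step is a rerouting that nearly preserves the direction of every edge, however short.

\subsection{Rerouting an optimal tree}

Fix an optimal $\alpha$-ST $T$ and put $\kappa=\delta/10$. Let $H$ consist of the segments between points of $V$ that form, at each of their two ends, an angle of at most $\delta/2$ with some edge of $T$ at that end. Then $T\subseteq H$, and $H$ is $(\alpha+\delta)$-admissible.

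A \emph{detour} for an edge $e=\{a,b\}$ through $Z\subseteq V$ is a walk $a,b',a',b$ in $H$ with $a',b'\in Z$. We allow $a'=a$ and $b'=b$. Let $g_e$ denote the length of the longest edge of the detour. A disk \emph{cuts} an edge if it contains exactly one of its ends. The following lemma is proved in the Appendix.

\begin{lemma}
\label{le:split}
Let $S\subseteq V$ with $|S|>100$, and let $k\ge1$. There are a closed disk $D$ centered at a point of $S$ and a set $Z\subseteq S$ of size $O(k^2\kappa^{-3}\log n)$ with the following properties.
\begin{itemize}
\item[(i)] Both $S\cap D$ and $S\setminus D$ have at most $0.99|S|$ points.
\item[(ii)] The edges of $T[S]$ cut by $D$ have detours through $Z$ such that
\[
\sum_{e\ \mathrm{cut}}g_e\le(1+\kappa)\sum_{e\ \mathrm{cut}}w_e+\frac{12}k\,w(T[S]).
\]
\end{itemize}
\end{lemma}

Choose $v_0\in V$. Define a binary tree of sets, the \emph{dissection}, with root $V\setminus\{v_0\}$. At a node $S$ with $|S|>100$, apply Lemma \ref{le:split}, call the resulting set $Z(S)$, and create the children
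\begin{equation}
\label{eq:children}
S_1=(S\cap D)\setminus Z(S),\qquad S_2=S\setminus(D\cup Z(S)).
\end{equation}
If $0<|S|\le100$, put $Z(S)=S$ and create two empty children. The number of levels is at most some $L=O(\log n)$ that depends only on $n$. We use $k=12L/\kappa$, so all sets $Z(S)$ have size at most some $K=O(\delta^{-5}\log^3n)$. Every application of the lemma refers to the original tree $T$.

\begin{proposition}
\label{pr:structure}
There is an $(\alpha+\delta)$-ST $T'$ of weight at most $(1+\delta)w^*_\alpha$ with no edge between the two children of any node of the dissection.
\end{proposition}

\begin{proof}
An edge of $T$ is cut at no more than one node, since no descendant of such a node contains both its ends. Process the cut edges one at a time. Deleting $e$ splits the current tree in two. Its detour joins the two parts, so one edge of the detour reconnects them, at cost at most $g_e$. Let $T'\subseteq H$ be the final tree. The sets on each level are disjoint, so Lemma \ref{le:split} gives
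\[
w(T')\le(1+\kappa)w(T)+\frac{12L}{k}\,w(T)=(1+2\kappa)w^*_\alpha.
\]
An edge of $T$ between two children is cut at their parent, so no uncut edge joins two children. An edge of a detour created at $S$ has one end $z\in Z(S)$ and the other end in $S$. The only nodes containing $z$ are $S$ and its ancestors, and these contain both ends. Such an edge cannot join two children either.
\end{proof}

\subsection{The algorithm}

Each point has at most $n-1$ \emph{candidate cones}: those of angle $\alpha+\delta$ whose first ray passes through another point of $V$. At every point, the edges of $T'$ fit in a candidate cone.

A subproblem consists of disjoint sets $S,Y\subseteq V$ and a candidate cone for each point of $Y$. A \emph{solution} consists of candidate cones for the points of $S$ and a graph on $S\cup Y$. Each edge must lie in the cones of both its ends, and each component must meet $Y$. The \emph{type} of a solution is the partition of $Y$ induced by its components. The following procedure returns at most one solution of each type.

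\begin{enumerate}
\item (Base case) If $S=\emptyset$, consider the graph of edges on $Y$ allowed by the cones. For each partition whose blocks induce connected subgraphs, return the union of minimum spanning trees of these subgraphs.
\item (Splitting) Otherwise, enumerate all $Z\subseteq S$ with $|Z|\le K$, all choices of candidate cones on $Z$, and the at most $n^2$ ways to split $S$ by a disk centered at one of its points. Form $S_1,S_2$ as in \eqref{eq:children}. If both have at most $0.99|S|$ points, solve $(S_1,Y\cup Z)$ and $(S_2,Y\cup Z)$ recursively.
\item (Merging) For each such choice, form the union of every pair of returned solutions, one from each call. Discard unions with a component that misses $Y$. Over all choices, return the lightest remaining union of each type.
\end{enumerate}

Run the procedure on $(V\setminus\{v_0\},\{v_0\})$ for each candidate cone at $v_0$. Output a spanning tree of the lightest graph returned. We count arithmetic and comparisons on lengths and angles as unit operations.

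\begin{theorem}
\label{th:scheme}
For every $\alpha$ and $\delta\in(0,1)$, if $V$ has an $\alpha$-ST, the algorithm returns an $(\alpha+\delta)$-ST of weight at most $(1+\delta)w^*_\alpha$. It is deterministic and runs in time $\exp(O(\delta^{-5}\log^5n))$.
\end{theorem}

\begin{proof}
Two merged solutions use the same cones on their common points $Y\cup Z$. Hence everything returned is a solution. At the root, a solution is a connected $(\alpha+\delta)$-admissible graph on $V$.

Fix candidate cones containing the edges of $T'$. For a node $S$ of the dissection, let $Y$ consist of $v_0$ and the sets $Z(\cdot)$ of the proper ancestors of $S$, with these cones. We claim that, whenever a subgraph $F\subseteq T'$ is a solution of $(S,Y)$, the procedure returns a solution of the same type and of weight at most $w(F)$.

This is clear for $S=\emptyset$. Otherwise, consider the choice in Step 2 that agrees with the dissection and the fixed cones, and write $Z=Z(S)$. By Proposition \ref{pr:structure}, no edge of $F$ joins $S_1$ to $S_2$. So $F$ splits into edge-disjoint graphs $F_j$ on $S_j\cup Y\cup Z$, for $j=1,2$. A path in $F$ from $S_j$ to $Y$ stays in $F_j$ until it first meets $Y\cup Z$. Thus $F_j$ is a solution of $(S_j,Y\cup Z)$.

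By induction, the two calls return solutions of the same types as $F_1$ and $F_2$, and of no larger weights. These types determine which points of $Y\cup Z$ are connected in the union. The union is therefore a solution of the same type as $F$, and the claim follows. Taking $F=T'$ at the root proves the weight bound.

Each call makes $n^{O(K)}$ recursive calls, and the depth is at most $L$. Since $|Y|\le KL+1$, there are $n^{O(KL)}$ types. The total time is $n^{O(KL)}=\exp(O(\delta^{-5}\log^5n))$.
\end{proof}

For $\delta=n^{-o(1)}$, this running time is $\exp(n^{o(1)})$. So the NP-hardness in Theorem \ref{th:hard} cannot be extended to a tolerance of $n^{-o(1)}$, unless every problem in NP is solvable in time $\exp(n^{o(1)})$.

%=====================================================================
\section{Worst-case LPR bounds}
\label{sec:lpr}

For angles such as $\frac\pi3$ and $\frac{2\pi}5$, Proposition \ref{pr:instance} and \eqref{eq:gap} show that no lower bound computable in polynomial time is always within $n^{1-\varepsilon}$ of $w^*_\alpha$, unless P $=$ NP. For the relaxation $\mathcal F_x^\infty$ in \eqref{eq:closure}, no complexity assumption is needed. That relaxation implies every inequality valid for the Stable Set polytope of the conflict graph, and for the conflict hypergraphs proposed in \cite{cunha}.

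\begin{theorem}
\label{th:gap}
For every fixed $\alpha\in(0,\frac\pi2)$, the worst-case integrality gap of $\mathcal F_x^\infty$ on feasible instances with at most $n$ points is $\Theta(n)$. The same holds for $\mathcal F_x^{++}$ and $\mathcal F_{xy}^*$.
\end{theorem}

\begin{proof}
By Section \ref{sec:literature}, we only need the lower bound for $\mathcal F_x^\infty$. The unsatisfiable formula with clauses $c_1=(v)$ and $c_2=(\neg v)$ has the slope drawing
\[
p_L=(-2,0),\quad c_1=(-1,0),\quad v=(0,1),\quad c_2=(1,0),\quad p_R=(2,0),
\]
with $\sigma_{c_1}=1$ and $\sigma_{c_2}=-1$. Section \ref{sec:instance} turns it into a feasible instance with $2M+3$ points and $w^*_\alpha\ge M/2$.

Let $F$ consist of the edge $p_Lp_R$, the star on $Q_{c_1}$ centered at its rightmost point, and the star on $Q_{c_2}$ centered at its leftmost point. Choose two leaves $u_j,u_j'$ of the star on $Q_{c_j}$. By (A1) and (A2), the sets
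\[
F\cup\{vu_1,\,vu_1',\,vp_L\}\quad\hbox{and}\quad F\cup\{vu_2,\,vu_2',\,vp_R\}
\]
are $\alpha$-admissible. The sets
\[
F\cup\{vu_1,\,vu_2,\,vp_L\}\quad\hbox{and}\quad F\cup\{vu_1',\,vu_2',\,vp_R\}
\]
are spanning trees. Both pairs have the same average incidence vector, which thus belongs to $\mathcal F_x^\infty$. Its weight is bounded independently of $M$.
\end{proof}

%=====================================================================
\section{Conclusions}
\label{sec:conclusions}

We showed that the constant factor approximations for $\alpha$-MSTP cannot be extended to any acute angle unless P $=$ NP. For such angles an arbitrary feasible tree already has essentially the best worst-case guarantee, and inequalities from the conflict structure leave a linear integrality gap. These are worst-case statements and do not conflict with the gains observed on benchmark instances in \cite{cunha}. With any fixed tolerance on the beam width, the optimum can be approached in quasi-polynomial time.

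Two questions remain. One is whether the running time in Theorem \ref{th:scheme} can be made polynomial for every acute $\alpha$ and fixed $\delta$. The other is the complexity of deciding whether an $\alpha$-ST exists for fixed $\alpha<\frac\pi3$, which our always feasible instances do not address.

%=====================================================================
\appendix

\section{Proof of Lemma \ref{le:split}}

\noindent\emph{The disk.} We use the random disk of Har-Peled \cite{hp}. Let $r$ be the least radius of a closed disk that is centered at a point of $S$ and contains at least $|S|/100$ points of $S$. Let $o$ be its center. Since $|S|>100$, we have $r>0$.

The concentric disk of radius $2r$ is covered by $36$ squares of side $2r/3$. Each has diameter less than $r$, and so contains fewer than $|S|/100$ points of $S$. Hence (i) holds for the disk $D$ with center $o$ and any radius $R\in[r,2r]$. Choose $R$ uniformly in this interval.

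Put $\rho=r/k$. Call an edge of $T[S]$ \emph{long} if its length exceeds $\rho$, and \emph{short} otherwise. Partition the circle of directions into $O(1/\kappa)$ sectors of angle at most $\kappa$.

\medskip
\noindent\emph{Long edges.} Orient each long cut edge as $(a,b)$ with $a\in D$. Group these edges by the sector of $b-a$ and by the cell containing $a$ in a grid of side $\kappa\rho/2$. There are $O(k^2\kappa^{-3})$ groups. In each group, choose a shortest edge $(a',b')$ and put its ends in $Z$.

For an edge $e=(a,b)$ of that group,
\[
\|a-a'\|\le\kappa\rho<\kappa\|b'-a'\|\le\kappa w_e.
\]
So $b'-a$ is within angle $\arcsin\kappa\le2\kappa$ of $b'-a'$, and $b-a'$ is within angle $2\kappa$ of $b-a$. Each of $b'-a$, $b'-a'$ and $b-a'$ is then within $3\kappa<\delta/2$ of both $b-a$ and $b'-a'$. Hence $a,b',a',b$ is a detour, with $g_e\le(1+\kappa)w_e$.

\medskip
\noindent\emph{Short edges.} We define their detours independently of $R$. Orient the short edges arbitrarily, from a \emph{tail} $a$ to a \emph{head} $b$. Group them by the sector of $b-a$ and by the cell containing $a$ in a grid of side $\rho$. The tail of a short cut edge is within $3r$ of $o$. So only $O(k^2/\kappa)$ groups can contain a cut edge for some $R$.

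Fix a group; heads and tails now refer to its edges. They form a set of diameter at most $4\rho$. Rotate the coordinates $(x,y)$ so that the positive $x$-axis bisects the sector. Each edge $(a,b)$ of the group satisfies
\begin{equation}
\label{eq:flat}
x(a)<x(b),\qquad|y(b)-y(a)|\le\kappa\,(x(b)-x(a)).
\end{equation}
For $j\ge0$, put $\rho_j=2^{-j}\rho$. The \emph{strips of level $j$} are the sets $\{l\kappa\rho_j\le y<(l+1)\kappa\rho_j\}$, for integers $l$. For each strip $\Sigma$ containing a head, fix a rightmost head $b(\Sigma)$ in it.

Given an edge $(a,b)$, let $\Sigma_j$ be the strip of level $j$ containing $b$. The edge \emph{selects} $\Sigma_j$ for the least $j$ such that
\begin{equation}
\label{eq:select}
x(b(\Sigma_j))-x(a)\ge\rho_j.
\end{equation}
Such a $j$ exists, because the left-hand side is at least $x(b)-x(a)>0$. The head $b'=b(\Sigma_j)$ satisfies
\[
x(b')\ge x(b),\qquad|y(b')-y(b)|\le\kappa\,(x(b')-x(a)).
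\]
The symmetric rule, which uses the strips containing $a$ and their leftmost tails, gives a tail $a'$ with
\[
x(a')\le x(a),\qquad|y(a')-y(a)|\le\kappa\,(x(b)-x(a')).
\]
Together with \eqref{eq:flat}, these bounds show that $b'-a$, $b'-a'$ and $b-a'$ point to the right, with slopes of absolute value at most $3\kappa$. They are therefore within angle $4\kappa<\delta/2$ of every edge of the group. Each goes from a tail to a head, so the three segments belong to $H$. Thus $a,b',a',b$ is a walk in $H$ with $g_e\le4\rho$. We put $a'$ and $b'$ in $Z$ whenever $e=(a,b)$ is cut.

\medskip
\noindent\emph{The size of $Z$.} Continue with the same group. Suppose that a cut edge $(a,b)$ selects a strip $\Sigma$ of level $j\ge1$. Let $\Sigma'$ be the strip of level $j-1$ containing $\Sigma$, and put $p=b(\Sigma')$. The point $p$ depends on $\Sigma$, but not on the edge or on $R$. Since \eqref{eq:select} fails at level $j-1$,
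\[
x(p)-\rho_{j-1}<x(a)<x(b)\le x(p).
\]
Moreover, $|y(b)-y(p)|\le\kappa\rho_{j-1}$, and \eqref{eq:flat} gives $|y(a)-y(b)|\le\kappa\rho_{j-1}$. So both $a$ and $b$ are within $2\rho_{j-1}=4\rho_j$ of $p$. As the edge is cut, $R$ is within $4\rho_j$ of $\|p-o\|$.

It follows that $\Sigma$ is selected by some cut edge with probability at most $8\rho_j/r\le8\cdot2^{-j}$. The bound $8\cdot2^{-j}$ holds trivially for $j=0$. At most $\min\{n,O(2^j/\kappa)\}$ strips of level $j$ contain heads. The expected number of heads that the group adds to $Z$ is therefore at most
\[
\sum_{j\ge0}8\cdot2^{-j}\min\{n,O(2^j/\kappa)\}=O(\kappa^{-1}\log n).
\]
The same holds for tails. Over all groups, short edges add $O(k^2\kappa^{-2}\log n)$ points to $Z$ in expectation.

\medskip
\noindent\emph{The cost.} An edge $e$ is cut with probability at most $w_e/r$. So the expected sum of $g_e$ over short cut edges is at most $4\rho\,w(T[S])/r=4w(T[S])/k$. By Markov's inequality, for some $R$ this sum and the number of points added by short edges are both at most three times their expectations. Adding the contribution of the long edges gives (ii) and the bound on $|Z|$. \qed

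%=====================================================================
\end{document}
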